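# Sharp bounds for the outer iteration in the global minimization of the Tikhonov–Phillips functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

A global minimizer of the Tikhonov–Phillips functional can be found by steepest descent along a decreasing sequence of regularization parameters. We determine how many parameters are needed. The operator is assumed to be weakly sequentially closed with a Lipschitz continuous derivative, the solution satisfies a source condition with a small element $\omega$, and the descent uses small step sizes. As $\|\omega\|\to0$, the smallest safe ratio of consecutive parameters is of exact order $\|\omega\|^4$. An adaptive scheme needs at most $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$ outer steps for noise level $\delta$, and for a fixed compact linear–bilinear operator no decreasing sequence does asymptotically better. Under an additional Hölder source condition of order $1/2<\nu\le1$, the worst case number is $\log\log(1/\delta)/\log(2\nu)+O(1)$.

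## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We want to solve $F(x)=y$ from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Tikhonov–Phillips regularization approximates a solution by a global minimizer $x_\alpha$ of

$$\Phi_\alpha(x)=\tfrac12\|F(x)-y^\delta\|^2+\tfrac\alpha2\|x-\bar x\|^2 . \tag{1}$$

This functional can have several local minima, even for the linear–bilinear operators

$$F(f,\mu)=Af+B(f,\mu). \tag{2}$$

For such operators Ramlau [9] proposed the algorithm ITP/SD. One chooses $\alpha_0>\alpha_1>\dots>\alpha_N=\alpha_*$, where $\alpha_*$ is the parameter of interest, and minimizes $\Phi_{\alpha_i}$ by steepest descent, starting from $x_{\alpha_{i-1}}$. We call such a sequence a *schedule* with $N$ outer steps. It is *successful* if the $i$-th inner iteration converges to $x_{\alpha_i}$ for every $i$.

The method was extended to more general operators under the name TIGRA [10], and to sparsity penalties in [12]. Regions of convexity and two-level methods were studied in [5, 6]. For the variant with one gradient step per parameter we refer to [4]. The analyses in [9, 10, 12] use $\alpha_i=q^i\alpha_0$, with $q$ so close to $1$ that each minimizer lies in a region of convexity around the next one. Condition (79) of [9] admits $q$ of order $\|\omega\|^2$, where $\omega$ is the source element, and the number of outer steps grows like $\log(1/\delta)$. On the other hand, the SPECT computation in [9] passes from $\alpha=500$ to $\alpha=7$ in a single step. This raises a question which, to our knowledge, has not been studied: *how many outer steps does the method really need?*

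Throughout, $F$ is Fréchet differentiable on $X$ and

$$\|F'(x)-F'(z)\|\le\|x-z\|\qquad(x,z\in X). \tag{3}$$

A Lipschitz constant $\gamma$ is reduced to $1$ by dividing $F$ and the data by $\gamma$ and $\alpha$ by $\gamma^2$; then $\omega$ becomes $\gamma\omega$. Operators of the form (2) satisfy (3) if $\|B\|\le1$.

Suppose that $F$ is weakly sequentially closed and that a solution $x_*$ satisfies $x_*-\bar x=F'(x_*)^*\omega$ with $3\|\omega\|\le\kappa<1$. Let $\alpha_*=3\delta/\kappa$. For steepest descent with small step sizes we prove the following.

1. The ratio $q=\kappa^4$ is always successful. The ratio $q=(\kappa/40)^4$ fails for an operator (2) on $\mathbb R^4$.
2. With $N$ suitably placed outer steps, $\alpha$ can be reduced by the factor $\big(\kappa^4/((1-\kappa^4)N)\big)^N$. For a suitable operator (2), no $N$ steps reduce it by the factor $\big((\kappa/40)^4/N\big)^N$.
3. A schedule that is fixed in advance for all these problems needs a number of steps of order $\log(1/\delta)$. An adaptive algorithm needs at most $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$ steps. For one fixed compact operator (2), every schedule needs asymptotically this many, with the same constant $1$.
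4. If moreover $x_*-\bar x\in R((F'(x_*)^*F'(x_*))^\nu)$ with $1/2<\nu\le1$, and $\alpha_*$ is instead proportional to $\delta^{2/(2\nu+1)}$, then $\log\log(1/\delta)/\log(2\nu)+O(1)$ steps are sufficient and in general necessary.

The main idea is as follows. For $\beta>\alpha$, the distance of $x_\beta$ from $x_\alpha$ is at most of order $\kappa\sqrt\beta$, and $x_\alpha$ attracts a ball with radius of order $\sqrt\alpha$. Comparing the two gives $q\sim\kappa^2$. But up to a relative error $\kappa$, the difference $x_\beta-x_\alpha$ lies in the range of $F'(x_\alpha)^*$. Steepest descent removes this part even far outside the ball, which gives $q\sim\kappa^4$. Finally, a long step can only fail if $\|F(x_\alpha)-y^\delta\|/\alpha$ increases noticeably during it. This quantity is monotone and bounded, so failures are rare.

The auxiliary sequence $v_k$ in Section 2.3 is modelled on the usual analysis of linear Landweber iteration [1]. A gap between adaptive and fixed schedules is known in a different setting, simulated annealing [11]; our counting argument is similar in spirit.

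## 2 Upper bounds for the number of outer steps

### 2.1 Estimates for the minimizers

We start from the classical result of Engl, Kunisch and Neubauer ([2], [1, Theorem 10.4]), in the form (20), (21) of [9].

**Theorem 2.1** *Let $F$ be weakly sequentially closed and satisfy (3). Let $F(x_*)=y$ and $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|<1$. Then $\Phi_\alpha$ has a global minimizer for every $\alpha>0$, and*

$$\|x_\alpha-x_*\|\le\frac{\delta+\alpha\|\omega\|}{\sqrt{\alpha(1-\|\omega\|)}},\qquad \|F(x_\alpha)-y^\delta\|\le\delta+2\alpha\|\omega\| . \tag{4}$$

The hypotheses already imply that $x_*$ is the $\bar x$-minimum-norm solution. In Section 2 we assume, besides (3), the following condition for some $0<\kappa<1$:

**(R)** For every $\alpha\ge\alpha_*$, $\Phi_\alpha$ has a global minimizer $x_\alpha$ with $\|F(x_\alpha)-y^\delta\|\le\kappa\alpha$.

By (4), this holds if $2\|\omega\|+\delta/\alpha_*\le\kappa$, and in particular in the setting of the introduction. We set

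$$w_\alpha=\frac{y^\delta-F(x_\alpha)}{\alpha},\qquad\text{so that}\qquad x_\alpha-\bar x=F'(x_\alpha)^*w_\alpha,\quad\|w_\alpha\|\le\kappa .$$

We will often use the Taylor estimate $\|F(x)-F(z)-F'(z)(x-z)\|\le\frac12\|x-z\|^2$. It gives $\Phi_\alpha(x)-\Phi_\alpha(x_\alpha)\ge\frac\alpha2(1-\kappa)\|x-x_\alpha\|^2$, so $x_\alpha$ is unique. From $\|x_\alpha-\bar x\|\le\kappa(\|F'(\bar x)\|+\|x_\alpha-\bar x\|)$ we get

$$\|x_\alpha-\bar x\|\le\varrho:=\frac{\kappa\|F'(\bar x)\|}{1-\kappa}.$$

The next estimates are of a standard type, cp. [12, Proposition 2.9].

**Proposition 2.2** *Let $\alpha_*\le\alpha<\beta$, $a=\|w_\alpha\|$ and $b=\|w_\beta\|$. Then*

$$\|w_\alpha-w_\beta\|^2\le a^2-b^2,\qquad \Big(1-\frac{a+b}2\Big)\|x_\alpha-x_\beta\|^2\le(\beta-\alpha)\,b\,(a-b). \tag{5}$$

*The function $\alpha\mapsto\|w_\alpha\|$ is continuous and nonincreasing. Moreover,*

$$\|F(x)-y^\delta\|\le\alpha\quad\Longrightarrow\quad\|x-x_\alpha\|\le\frac{2\|\nabla\Phi_\alpha(x)\|}{\alpha(1-\kappa)} . \tag{6}$$

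Proof:
For arbitrary $x_i\in X$ and $w_i\in Y$ put $p_i=x_i-\bar x-F'(x_i)^*w_i$. The Taylor estimate at $x_1$ and at $x_2$ yields

$$\langle p_1-p_2,x_1-x_2\rangle+\langle w_1-w_2,F(x_1)-F(x_2)\rangle\ge\Big(1-\frac{\|w_1\|+\|w_2\|}2\Big)\|x_1-x_2\|^2 . \tag{7}$$

For the pairs $(x_\alpha,w_\alpha)$ and $(x_\beta,w_\beta)$ we have $p_i=0$, and the left hand side equals

$$(\beta-\alpha)\langle w_\alpha-w_\beta,w_\beta\rangle-\alpha\|w_\alpha-w_\beta\|^2 .$$

This expression is therefore nonnegative. It follows that $0\le\langle w_\alpha-w_\beta,w_\beta\rangle\le b(a-b)$, which gives (5) and monotonicity. It also follows that $\alpha\|w_\alpha-w_\beta\|\le(\beta-\alpha)b$, which gives continuity.

For (6), use the pairs $(x,(y^\delta-F(x))/\alpha)$ and $(x_\alpha,w_\alpha)$. Then $p_1=\nabla\Phi_\alpha(x)/\alpha$, $p_2=0$, and the second term in (7) is nonpositive. □

### 2.2 A ball of attraction

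We fix $\alpha_0>\alpha_*$ and a step size $\tau>0$ with

$$\tau\Big(\Lambda^2+\frac{4\alpha_0}{1-\kappa}\Big)\le\frac1{12},\qquad\Lambda:=\frac{4\|F'(\bar x)\|}{1-\kappa}+4\sqrt{\alpha_0}. \tag{8}$$

This bound does not depend on $\alpha_*$ or $\delta$. For $\alpha\in[\alpha_*,\alpha_0]$, the inner iteration is

$$x^{k+1}=x^k-\tau\nabla\Phi_\alpha(x^k). \tag{9}$$

We abbreviate

$$K=F'(x_\alpha),\quad a=\|w_\alpha\|,\quad s=\sqrt{\alpha(1-a)},\quad h_k=x^k-x_\alpha,\quad r_k=F(x^k)-F(x_\alpha).$$

Then

$$\nabla\Phi_\alpha(x^k)=F'(x^k)^*r_k-\alpha(F'(x^k)-K)^*w_\alpha+\alpha h_k . \tag{10}$$

**Proposition 2.3** *If $\|h_k\|\le3\varrho+4\sqrt{\alpha_0}$, then $\|r_k\|\le\Lambda\|h_k\|$ and*

$$\|h_{k+1}\|^2\le\|h_k\|^2-\tfrac{23}{12}\tau\big(\|r_k\|^2+s^2\|h_k\|^2\big)+\tau\|r_k\|\|h_k\|^2 . \tag{11}$$

*In particular, $\|h_k\|\le\frac72s$ implies $\|h_{k+1}\|^2\le(1-\tau s^2/6)\|h_k\|^2$.*

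Proof:
On the segment between $x_\alpha$ and $x^k$ we have $\|F'\|\le\|F'(\bar x)\|+4\varrho+4\sqrt{\alpha_0}\le\Lambda$. Let $\Delta=\|r_k\|^2+s^2\|h_k\|^2$. From (10), (3) and (8) we obtain

$$\langle\nabla\Phi_\alpha(x^k),h_k\rangle\ge\Delta-\tfrac12\|r_k\|\|h_k\|^2,$$

$$\|\nabla\Phi_\alpha(x^k)\|^2\le(\Lambda\|r_k\|+2\alpha\|h_k\|)^2\le\Big(\Lambda^2+\frac{4\alpha^2}{s^2}\Big)\Delta\le\frac{\Delta}{12\tau}.$$

This proves (11). If $\|h_k\|\le\frac72s$, then $\|r_k\|\|h_k\|^2\le\frac74\Delta$, and $\frac{23}{12}-\frac74=\frac16$. □

In particular, (9) with $\alpha=\alpha_0$ converges to $x_{\alpha_0}$ from any $x^0$ with $(\|x^0-\bar x\|+\varrho)^2\le(1-\kappa)\alpha_0$. We therefore regard $x_{\alpha_0}$ as known and do not count this first minimization.

### 2.3 Steepest descent outside the ball

If the starting value is close to another minimizer, it may be farther away by a factor of order $1/a$.

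**Proposition 2.4** *Let $\alpha_*\le\alpha<\beta\le\alpha_0$ and*

$$\min\{1,4a\}\,\|x_\beta-x_\alpha\|\le3s . \tag{12}$$

*If $\|x^0-x_\beta\|\le s/10$, then the iterates (9) satisfy*

$$\|x^k-x_\alpha\|\le4s\exp(-k\tau s^2/12)\qquad\text{whenever }k\tau s^2\ge1 . \tag{13}$$

Proof:
For $a\ge1/4$ we have $\|h_0\|\le3.1s$, and Proposition 2.3 applies. So let $a<1/4$, $b=\|w_\beta\|$ and $H=\|x_\beta-x_\alpha\|+s/10$. Then

$$\|h_0\|\le H\le2\varrho+\sqrt{\alpha_0}/10,\qquad aH\le0.775s .$$

We split $h_k=K^*v_k+z_k$, where

$$\begin{aligned}
v_0&=w_\beta-w_\alpha, & z_0&=(F'(x_\beta)-K)^*w_\beta+x^0-x_\beta,\\
v_{k+1}&=v_k-\tau r_k, & z_{k+1}&=z_k-\tau\big[(F'(x^k)-K)^*(r_k-\alpha w_\alpha)+\alpha h_k\big].
\end{aligned}$$

The splitting is valid by (10). We have $\|z_0\|\le bH+s/10$, and (5) gives $\|v_0\|^2\le a^2-b^2\le1/16$.

We claim that if $\|h_k\|>\frac72s$ for all $k<n$, then

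$$\|v_n\|^2+\tfrac23\sum_{k<n}\tau\|h_k\|^2\le a^2-b^2, \tag{14}$$

$$\|h_n\|^2+\tfrac{17}{12}\sum_{k<n}\tau\|r_k\|^2\le\tfrac{17}{12}H^2, \tag{15}$$

$$\|z_n\|\le\tfrac74s . \tag{16}$$

This is true for $n=0$. Assume it for all indices $k<n$. By (15), Proposition 2.3 applies at these indices. Since $\|z_k\|\le\frac12\|h_k\|$ and $\|v_k\|\le\frac14$,

$$\langle v_k,r_k\rangle\ge\langle h_k-z_k,h_k\rangle-\tfrac12\|v_k\|\|h_k\|^2\ge\tfrac38\|h_k\|^2 .$$

Together with $\tau\|r_k\|^2\le\frac1{12}\|h_k\|^2$, this gives $\|v_{k+1}\|^2\le\|v_k\|^2-\frac23\tau\|h_k\|^2$. Hence (14) holds, and in particular $\sum_{k<n}\tau\|h_k\|^2\le\frac3{32}$.

Next, (11) and Young's inequality give

$$\|h_{k+1}\|^2+\tfrac{17}{12}\tau\|r_k\|^2\le\|h_k\|^2+\tfrac\tau2\|h_k\|^4 .$$

After summation, the left hand side of (15) is at most $H^2+\frac12\cdot\frac{17}{12}\cdot\frac3{32}H^2$. This proves (15).

Finally we use (14), (15), the Cauchy–Schwarz inequality, $\alpha\le\frac43s^2$ and $\|h_k\|\le\|h_k\|^2/(\frac72s)$:

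$$\begin{aligned}
\|z_n\|&\le bH+\frac s{10}+\sum_{k<n}\tau\|h_k\|\|r_k\|+\frac54\alpha\sum_{k<n}\tau\|h_k\|\\
&\le\Big(b+\sqrt{\tfrac32(a^2-b^2)}\Big)H+\frac s{10}+\frac{5s}{112}\ \le\ \sqrt{\tfrac52}\,aH+0.15s\ \le\ 1.4s .
\end{aligned}$$

This proves (16) and the claim.

By (14), there is a first index $n$ with $\|h_n\|\le\frac72s$, and it satisfies $n\tau s^2\le\frac3{32}\cdot\frac4{49}<\frac1{100}$. From this index on, Proposition 2.3 gives (13). □

Condition (12) can be expressed by the residuals alone. We put

$$\psi(t)=\frac{t^4}{1-t^4},\qquad\Psi(\alpha)=\psi(\|w_\alpha\|).$$

The function $\Psi$ is continuous and nonincreasing, with values in $[0,\psi(\kappa)]$.

**Proposition 2.5** *Condition (12) holds if*

$$\frac{\alpha}{\beta-\alpha}\ge\Psi(\alpha)-\Psi(\beta). \tag{17}$$

*In particular, it holds if $\alpha\ge\kappa^4\beta$.*

Proof:
If $a=b$, then $x_\alpha=x_\beta$ by (5). Let $a>b$ and $\pi(t)=1+t+t^2+t^3$. Then

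$$\psi(a)-\psi(b)=\frac{(a-b)\,a^3\,\pi(b/a)}{(1-a)(1-b)\pi(a)\pi(b)} .$$

So (5) and (17) give

$$\frac{\|x_\beta-x_\alpha\|^2}{s^2}\le\frac{\pi(a)\pi(b)}{a^2}\cdot\frac{b/a}{\pi(b/a)}\cdot\frac{1-b}{1-(a+b)/2}\le\frac{\pi(a)^2}{3.6\,a^2(1-a/2)}=:\chi(a).$$

Here we used $(1-b)(1-a/2)\le1-(a+b)/2$ and $\pi(t)\ge3.6t$ for $t\ge0$. The latter follows from $t^3\ge\frac43t-\frac{16}{27}$ and $t^2-\frac{19}{15}t+\frac{11}{27}>0$.

The function $\chi$ is a series of integer powers of $a$ with positive coefficients, so it is convex. Since $\chi(1/4)<9$ and $\chi(1)<9$, we get (12) for $a\ge1/4$. Since $a^2\chi(a)$ is increasing, $16a^2\chi(a)\le\chi(1/4)<9$ for $a\le1/4$, which is again (12).

If $\alpha\ge\kappa^4\beta$, then the left hand side of (17) is at least $\psi(\kappa)$. □

We arrive at the first main result.

**Theorem 2.6** *Assume (3), (R) and (8).*

1. *Every schedule with $\alpha_i\ge\kappa^4\alpha_{i-1}$ for all $i$ is successful.*
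2. *There is a successful schedule with at most $N$ outer steps whenever*

$$\frac{\alpha_*}{\alpha_0}\ge\Big(\frac{\kappa^4}{\kappa^4+N(1-\kappa^4)}\Big)^N. \tag{18}$$

Proof:
The first part follows from Propositions 2.4 and 2.5.

For the second part, suppose that $\alpha_{i-1}$ has been chosen. If (17) holds with $\beta=\alpha_{i-1}$ and $\alpha=\alpha_*$, we set $\alpha_i=\alpha_*$ and stop. Otherwise, by continuity, there is $\alpha_i\in(\alpha_*,\alpha_{i-1})$ for which (17) holds with equality.

Assume that we have not stopped after $N$ steps. Then the numbers $t_i=\alpha_i/(\alpha_{i-1}-\alpha_i)$ satisfy $\sum_{i\le N}t_i=\Psi(\alpha_N)-\Psi(\alpha_0)\le\psi(\kappa)$. Since $\log\frac t{1+t}$ is increasing and concave,

$$\frac{\alpha_*}{\alpha_0}<\frac{\alpha_N}{\alpha_0}=\prod_{i=1}^N\frac{t_i}{1+t_i}\le\Big(\frac{\psi(\kappa)}{N+\psi(\kappa)}\Big)^N .$$

This contradicts (18). □

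### 2.4 An adaptive minimization process

The schedule in the last proof depends on the unknown function $\Psi$. We now give an algorithm that does not use $\Psi$ and in which every inner iteration is finite. Choose

$$0<\varepsilon\le\tfrac1{20}(1-\kappa)^{3/2}\sqrt{\alpha_*}.$$

A *run* with parameter $\alpha$ consists of

$$k(\alpha)=\Big\lceil\frac{12}{\tau\alpha(1-\kappa)}\log\frac4{\tau\varepsilon\sqrt\alpha}\Big\rceil$$

steps of (9). Its result $x$ is *accepted* if

$$\|F(x)-y^\delta\|\le\alpha\qquad\text{and}\qquad\|\nabla\Phi_\alpha(x)\|\le\alpha\varepsilon . \tag{19}$$

With $q=\kappa^4$, $L=\log(\alpha_0/\alpha_*)$ and an integer $m\ge1$, the algorithm reads as follows.

- Set $n=\lceil L/\log(1/q)\rceil$, $\alpha_i=q^i\alpha_0$ for $i<n$, and $\alpha_n=\alpha_*$.
- Set $i=0$, and let $x$ satisfy (19) for $\alpha_0$.
- While $i<n$:
  - Set $i'=\min\{i+m,n\}$ and perform a trial run from $x$ with parameter $\alpha_{i'}$.
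  - If the result is accepted, it replaces $x$.
  - Otherwise discard it, and update $x$ by successive runs with $\alpha_{i+1},\dots,\alpha_{i'}$.
  - Set $i=i'$.

**Theorem 2.7** *Assume (3), (R) and (8). The algorithm ends with $\|x-x_{\alpha_*}\|\le2\varepsilon/(1-\kappa)$. The number of runs, including the discarded ones, is at most*

$$\lceil n/m\rceil+m\,\psi(\kappa)\,q^{-m}. \tag{20}$$

*For fixed $\kappa$, $L\to\infty$ and $m=\lceil\log(L/\log^3L)/\log(1/q)\rceil$, this is $(1+o(1))L/\log L$.*

Proof:
By (6), a point accepted for a parameter $\beta$ satisfies

$$\|x-x_\beta\|\le\frac{2\varepsilon}{1-\kappa}\le\tfrac1{10}\sqrt{(1-\kappa)\alpha_*}.$$

It is therefore a valid starting value in Proposition 2.4.

If (17) holds, then by (13) the result of the next run satisfies $\|x-x_\alpha\|\le\tau\alpha\varepsilon$. By (10) and (8),

$$\|\nabla\Phi_\alpha(x)\|\le(\Lambda^2+2\alpha)\tau\alpha\varepsilon\le\alpha\varepsilon,\qquad\|F(x)-y^\delta\|\le\kappa\alpha+\Lambda\tau\alpha\varepsilon\le\alpha .$$

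So this run is accepted. In particular, all runs between neighboring grid points are accepted, and the error bound follows.

A discarded trial violates (17), so that $\Psi(\alpha_{i'})-\Psi(\alpha_i)>q^m$. The increments of $\Psi$ over all trials add up to at most $\psi(\kappa)$. Hence at most $\psi(\kappa)q^{-m}$ of the $\lceil n/m\rceil$ trials are discarded, and each of them causes at most $m$ further runs. This proves (20).

For the stated $m$, the first term of (20) is $(1+o(1))L/\log L$ and the second is $O(L/\log^2L)$. □

For $\alpha_*=3\delta/\kappa$ and fixed $\alpha_0$ we have $L=\log(1/\delta)+O(1)$. For smoother solutions, far fewer steps suffice.

**Theorem 2.8** *Let the assumptions of Theorem 2.1 hold with $\|\omega\|\le1/3$. With $K_*=F'(x_*)$, assume that $x_*-\bar x=(K_*^*K_*)^\nu\xi$ for some $1/2<\nu\le1$. Fix $c,\alpha_0>0$, set $\alpha_*=c\,\delta^{2/(2\nu+1)}$ and $C=5c^{-\nu-1/2}+10\|\xi\|$, and let (8) hold with $\kappa=3/4$. Then, for small $\delta$, the schedule*

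$$\alpha_i=\max\big\{\alpha_*,\ \min\{\kappa^4\alpha_{i-1},\,2C^2\alpha_{i-1}^{2\nu}\}\big\}$$

*is successful. It has at most $\log\log(1/\delta)/\log(2\nu)+O(1)$ outer steps.*

Proof:
For small $\delta$ we have $\delta/\alpha_*\le1/12$. By (4), condition (R) then holds with $\kappa=3/4$, and $h=x_\alpha-x_*$ satisfies $\|h\|\le0.6\sqrt\alpha$ for all $\alpha\ge\alpha_*$.

We first recall Neubauer's rate [8], with a constant that is uniform in $\alpha$. The optimality condition can be written as

$$(K_*^*K_*+\alpha I)h=K_*^*\big(y^\delta-F(x_\alpha)+K_*h\big)+\alpha(F'(x_\alpha)-K_*)^*w_\alpha-\alpha(K_*^*K_*)^\nu\xi .$$

The usual spectral estimates give

$$\|h\|\le\frac{\delta+\|h\|^2/2}{2\sqrt\alpha}+\tfrac34\|h\|+\alpha^\nu\|\xi\|\le\frac{\delta}{2\sqrt\alpha}+0.9\|h\|+\alpha^\nu\|\xi\| .$$

Hence $\|h\|\le C\alpha^\nu$.

If $\beta>\alpha\ge2C^2\beta^{2\nu}$, it follows that $\|x_\beta-x_\alpha\|\le2C\beta^\nu\le\frac32\sqrt\alpha\le3s$. Together with Proposition 2.5, this shows that every step of the schedule satisfies (12).

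Until $\alpha_*$ is reached, the numbers $l_i=\log(1/\alpha_i)-\log(2C^2)/(2\nu-1)$ satisfy

$$l_i\ge\max\{l_{i-1}+4\log(4/3),\ 2\nu\,l_{i-1}\}.$$

This gives the bound on the number of steps. □

## 3 Examples

We now show that the bounds of Section 2 are attained by operators of the form (2). All examples use $y^\delta=y$, which is admissible for every $\delta$.

The lower bounds allow more freedom than ITP/SD. A *descent chain* is a finite or infinite sequence

$$x^{k+1}=x^k-\tau_k\nabla\Phi_{\lambda_k}(x^k),\qquad\lambda_0\ge\lambda_1\ge\dots>0,\qquad0<\tau_k(1+\lambda_k)\le\tfrac12 . \tag{21}$$

Thus inner iterations may be stopped at any time, and the parameters may be chosen with full knowledge of the problem. Our examples satisfy $1\le\|F'(\bar x)\|\le2$, so (21) includes the step sizes (8). It also includes the accepted runs of the algorithm in Section 2.4. In this section, the success of a schedule refers to any step sizes allowed in (21).

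### 3.1 A family of linear–bilinear operators

Let $J=\{1,\dots,N\}$ or $J=\mathbb N$, and choose positive numbers with

$$\epsilon\le\tfrac15,\qquad\sigma_j^2\le\tfrac15,\qquad\theta_j\le1,\qquad\sum_{j\in J}c_j^2\le\epsilon^2 .$$

For $J=\mathbb N$ we also require $\sigma_j,\theta_j\to0$. We set

$$m_j=\sigma_jc_j,\qquad d_j=\frac{\epsilon\theta_jm_j}{32},\qquad e_j=\theta_j^2d_j^2,$$

and define the intervals

$$I_j=\big(e_j/4,\ \sigma_j^2\big),\qquad\text{where}\quad\frac{e_j}4=\frac{\epsilon^2\theta_j^4c_j^2}{4096}\,\sigma_j^2 . \tag{22}$$

For $f=(p,g,u)\in\mathbb R\times\ell^2(J)\times\ell^2(J)$ and $\mu\in\ell^2(J)$, let

$$Af=\Big(p-67\sum_j\theta_jd_jg_j,\ (\sigma_jg_j)_j,\ 0\Big),\qquad B(f,\mu)=\Big(\sum_j\theta_jg_j\mu_j,\ 0,\ (\theta_ju_j\mu_j)_j\Big).$$

Then $\|B\|\le1$. The operator $F=A+B$ is compact and weakly sequentially continuous, since it is a limit of its finite sections, uniformly on bounded sets. We take

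$$x_*=(0,0,d,d),\qquad y=F(x_*),\qquad\bar x=(\epsilon,m,d,d).$$

The derivative at the solution is

$$K_*(p,g,u,\mu)=\Big(p-66\sum_j\theta_jd_jg_j,\ (\sigma_jg_j)_j,\ (\theta_jd_j(u_j+\mu_j))_j\Big). \tag{23}$$

We have $1\le\|F'(\bar x)\|\le\|K_*\|+\|\bar x-x_*\|\le2$. Moreover, $x_*-\bar x=K_*^*\omega$ with

$$\omega=-\Big(\epsilon,\ \big(c_j(1+\tfrac{66}{32}\epsilon^2\theta_j^2)\big)_j,\ 0\Big),\qquad\|\omega\|\le\tfrac32\epsilon . \tag{24}$$

By (4), condition (R) holds for every $\alpha_*>0$ with $\kappa=3\epsilon$, and

$$\|x_\alpha-x_*\|\le\sqrt\alpha . \tag{25}$$

The construction works as follows. The hyperbola $u_j\mu_j=d_j^2$ has two branches, and $x_*$ lies on the positive one. As long as $\alpha\ge\sigma_j^2$, the variable $g_j$ remains large, and the first component of $F$ pushes $\mu_j$ to the negative side. Once $\alpha\le e_j/4$, the penalty is too weak to pull it back. So some parameter has to lie in $I_j$.

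To prove this, we introduce the scaled variables

$$Q=1-\frac p\epsilon,\qquad G_j=\frac{g_j}{m_j},\qquad U_j=\frac{u_j}{d_j},\qquad M_j=\frac{\mu_j}{d_j},$$

$$S_j=\frac{U_j+M_j}2,\qquad D_j=\frac{U_j-M_j}2,\qquad E_j=S_j^2-D_j^2-1,\qquad Z_j=67-M_j .$$

The first component of $F(x)-y$ equals $\epsilon R$, where

$$R=1-Q-\sum_j\eta_jG_jZ_j,\qquad\eta_j=\frac{\theta_j^2m_j^2}{32}.$$

With $\zeta_j=\epsilon^2\theta_j^2/32$, and dropping the indices, one step of (21) reads

$$\begin{aligned}
Q^+&=(1-\tau\lambda)Q+\tau R,\\
G^+&=G+\tau\,[\,\zeta RZ-\sigma^2G+\lambda(1-G)\,],\\
S^+&=S+\tau\,[-16RG-eES+\lambda(1-S)\,],\\
D^+&=D+\tau\,[\,16RG+eED-\lambda D\,].
\end{aligned} \tag{26}$$

The choice of the constants implies

$$\sum_j\eta_j\le\frac1{4000},\qquad\zeta_j\le\frac1{800},\qquad e_j\le\frac{\sigma_j^2}{640000}. \tag{27}$$

Let $W(S,D)=\max\{|S|,\sqrt{1+D^2}\}$, and let $\Omega$ be the closed set of all $x$ with

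$$R\ge0,\qquad0\le Q\le1,\qquad0\le G_j\le1+Q,\qquad W(S_j,D_j)\le1+32Q\qquad(j\in J).$$

In $\Omega$ we have

$$G\le2,\quad W\le33,\quad|U|,|M|\le66,\quad1\le Z\le133,\quad|E|\le33^2,\quad0.93-Q\le R\le1-Q . \tag{28}$$

**Proposition 3.1** *The set $\Omega$ contains $\bar x$ and is invariant under every step of (21).*

Proof:
At $\bar x$ we have $Q=0$, $G=S=1$, $D=0$ and $R>0$. Now let $x\in\Omega$.

From $0\le R\le1-Q$ we get $0\le Q^+\le1$. Since $\tau(\sigma^2+\lambda)\le1$ and $0\le\zeta Z\le1$, we get $G^+\ge0$ and

$$G^+-1\le(1-\tau\lambda)(G-1)+\tau R\le Q^+ .$$

Next, put $t=\tau e/(1-\tau\lambda)\le e$ and $(S',D')=((1-tE)S,(1+tE)D)$. By (27) and (28), $t|E|\le1$ and $3tW^2\le1$. There are two cases.

1. If $E\ge0$, then $|S'|\le|S|$ and $1+D'^2\le1+D^2+3tED^2\le S^2$.
2. If $E<0$, then $|D'|\le|D|$ and $S'^2\le S^2+3t|E|S^2\le1+D^2$.

In both cases $W(S',D')\le W(S,D)$. Moreover,

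$$(S^+,D^+)=(1-\tau\lambda)(S',D')+\tau\lambda(1,0)+16\tau RG\,(-1,1).$$

The function $W$ is convex, has Lipschitz constant $1$ in the maximum norm, and satisfies $W(1,0)=1$. Hence

$$W^+-1\le(1-\tau\lambda)(W-1)+32\tau R\le32Q^+ .$$

In particular, $1\le Z^+\le133$.

It remains to show $R^+\ge0$. By (26)–(28),

$$\begin{aligned}
\frac{G^+Z^+-GZ}\tau&=[\zeta RZ-\sigma^2G+\lambda(1-G)]Z^++G\,[32RG+eEU+\lambda(M-1)]\\
&\le261R+263\lambda+G\,(72000e-\sigma^2)\ \le\ 263(R+\lambda).
\end{aligned}$$

We multiply by $\eta_j$, sum over $j$, and use $Q\ge0.93-R$. This gives

$$R^+\ge R+\tau(\lambda Q-R)-0.07\tau(R+\lambda)\ge(1-1.07\tau-\tau\lambda)R+0.86\tau\lambda\ge0 .$$

□

**Proposition 3.2** *Let $j\in J$. Consider a descent chain that starts at $\bar x$, or at a minimizer $x_\beta$ with $\beta\ge\sigma_j^2$. If none of its parameters lies in $I_j$, then for all $k$*

$$\|x^k-x_*\|\ge2d_j,\qquad\text{and}\qquad\|x^k-x_\alpha\|\ge3\sqrt\alpha\quad\text{for every }0<\alpha\le e_j/4 .$$

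Proof:
We drop the index $j$ and put $T=S-1+4Q$. For $x\in\Omega$ with $G\ge1/4$, (26)–(28) give

$$T^+\le(1-\tau\lambda)T+\tau\sigma^2/4 . \tag{29}$$

For all $x\in\Omega$ we also have

$$G^+\ge(1-\tau\sigma^2-\tau\lambda)G+\tau\lambda . \tag{30}$$

*Parameters $\lambda\ge\sigma^2$.* By (29) and (30), the closed set

$$\Omega_j=\{x\in\Omega:\ G\ge\tfrac12,\ T\le\tfrac14\}$$

is invariant under these steps. It contains $\bar x$. It also contains $x_\beta$ for $\beta\ge\sigma^2$. Indeed, by Proposition 2.3 and Theorem 2.6, $x_\beta$ is obtained from $\bar x$ by finitely many convergent inner iterations with parameters $\ge\beta$.

*Parameters $\lambda\le e/4$.* Since the chain avoids $I_j$, all remaining steps are of this kind. We renumber them so that $x^0\in\Omega_j$, and set $t_k=\sum_{i<k}\tau_i$. As long as $t_k\le5/2$, induction with (29) and (30) gives

$$G^k\ge\tfrac12-\tfrac12\sigma^2t_k\ge\tfrac14,\qquad T^k\le\tfrac14+\tfrac14\sigma^2t_k\le\tfrac38 .$$

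By (28), $Q^+\ge Q+\tau(0.9-Q)$, and therefore $Q^k\ge0.9(1-\exp(-t_k))$. At the first index with $t_k\ge2$, if there is one, we have $t_k\le5/2$ and $Q^k\ge1/2$. Hence

$$S^k=1+T^k-4Q^k<-\tfrac12 .$$

From then on, $S$ stays in $[-33,-\frac12]$. Indeed, for such $S$, the inequality $RG\ge0$ implies

$$S^+\le\varphi(S):=S+\tau e\Big(S-S^3+\frac{1-S}4\Big).$$

By (27), $\varphi$ is increasing on this interval, and $\varphi(-\frac12)=-\frac12$.

We have shown that every iterate satisfies $G\ge1/4$ or $S\le-1/2$. In the first case $\|x^k-x_*\|\ge m/4\ge2d$. In the second case $\|x^k-x_*\|\ge\frac32\sqrt2\,d\ge2d$. Finally, $\alpha\le e/4$ implies $2d\ge4\sqrt\alpha$, so the last assertion follows from (25). □

The proof applies to every starting value in $\Omega_j$. For finite $J$ this set has interior points, for example $Q=0.01$, $G=S=1$, $D=0$. So the failure is not caused by an exceptional starting value that leads to a saddle point.

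### 3.2 A finite dimensional problem

**Theorem 3.3** *Let $0<\kappa<1$, $N\ge1$, $\alpha_0>0$ and $\alpha_0'=\min\{\alpha_0,1/5\}$. There is a problem of the form (2) on $\mathbb R^{3N+1}$, with (3), $\|F'(\bar x)\|\le2$ and $\|\omega\|\le\kappa/3$, that has the following property. If*

$$\frac{\alpha_*}{\alpha_0'}\le\Big(\frac{(\kappa/40)^4}{N}\Big)^N,$$

*then no schedule from $\alpha_0$ to $\alpha_*$ with at most $N$ outer steps is successful. Moreover, every descent chain from $\bar x$ or $x_{\alpha_0}$ that comes within $\sqrt{\alpha_*}$ of $x_{\alpha_*}$ uses at least $N$ different parameters in $(\alpha_*,\alpha_0)$.*

Proof:
Put $q=(\kappa/40)^4/N$ and choose

$$\epsilon=\kappa/5,\qquad\theta_j=1,\qquad c_j=\epsilon/\sqrt N,\qquad\sigma_j^2=q^{j-1}\alpha_0'\qquad(j=1,\dots,N).$$

By (24), $\|\omega\|\le0.3\kappa$. By (22), $I_j=(q^j\alpha_0',\,q^{j-1}\alpha_0')$. These are $N$ disjoint subintervals of $(\alpha_*,\alpha_0)$, and Proposition 3.2 gives the assertion about descent chains.

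A schedule with at most $N$ steps has at most $N-1$ parameters in $(\alpha_*,\alpha_0)$, so it misses some $I_j$. Then $\alpha_{i-1}\ge\sigma_j^2$ and $\alpha_i\le e_j/4$ for some $i$. By Proposition 3.2, the $i$-th inner iteration does not converge to $x_{\alpha_i}$. □

For $N=1$, this shows that the exponent $4$ in Theorem 2.6 cannot be improved. It also settles the case of a schedule that is fixed in advance and has to succeed on all problems with the above bounds. Each of its steps must satisfy $\alpha_i>(\kappa/40)^4\min\{\alpha_{i-1},1/5\}$. The smallest possible number $N_{\rm fix}$ of outer steps of such a schedule therefore obeys

$$\frac{\log(\alpha_0'/\alpha_*)}{4\log(40/\kappa)}\le N_{\rm fix}\le\Big\lceil\frac{\log(\alpha_0/\alpha_*)}{4\log(1/\kappa)}\Big\rceil .$$

### 3.3 An ill-posed problem

In the last example the operator depends on $N$. We now use a single operator for all noise levels.

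**Theorem 3.4** *Let $0<\kappa<1$ and $1/2\le\nu\le1$. There is a compact, weakly sequentially continuous operator (2) with (3), and a solution $x_*$ with*

$$x_*-\bar x=K_*^*\omega\in R\big((K_*^*K_*)^\nu\big),\qquad\|\omega\|\le\kappa/3,$$

*such that the following holds. Fix $c,\alpha_0>0$, set $\alpha_*=c\,\delta^{2/(2\nu+1)}$, and let $\delta\to0$. Then every successful schedule from $\alpha_0$ to $\alpha_*$ has at least*

$$(1-o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad(\nu=\tfrac12),\qquad\qquad\frac{\log\log(1/\delta)}{\log(2\nu)}-O(1)\quad(\nu>\tfrac12)$$

*outer steps. The same bounds hold for the number of different parameters in any descent chain from $\bar x$ or $x_{\alpha_0}$ that comes within $\sqrt{\alpha_*}$ of $x_{\alpha_*}$.*

Proof:
Take $J=\mathbb N$, $\epsilon=\kappa/5$ and $\sigma_1^2=1/5$, and define recursively

$$\theta_j=\frac1{\log(j+3)},\qquad c_j=\frac{\epsilon\,\theta_j\,\sigma_j^{2\nu-1}}{\sqrt{j+3}},\qquad\sigma_{j+1}^2=\frac{e_j}4 .$$

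Since $\sum_j\theta_j^2/(j+3)\le1/\log3<1$, the conditions of Section 3.1 are met.

We first check the source condition. By (23), $K_*$ is the direct sum of an operator $K_1$ acting on $(p,g)$ and an operator acting on $(u,\mu)$. We have $K_1=\Sigma V$, where $\Sigma=\operatorname{diag}(1,\sigma_1,\sigma_2,\dots)$ and $V$ is an isomorphism. Thus $K_1K_1^*$ and $\Sigma^2$ are bounded by constant multiples of each other.

Since $0\le2\nu-1\le1$, the Löwner–Heinz inequality [7, 3] gives the same for their powers of order $2\nu-1$. Comparable positive operators have square roots with equal ranges, so

$$R\big((K_1K_1^*)^{\nu-1/2}\big)=R(\Sigma^{2\nu-1}).$$

By (24) and the choice of $c_j$, the first two components of $\omega$ lie in this range, and the third vanishes. Hence $K_*^*\omega\in R((K_*^*K_*)^\nu)$.

The intervals $I_j=(\sigma_{j+1}^2,\sigma_j^2)$ are disjoint, and all but finitely many of them lie below $\alpha_0$. As in Theorem 3.3, each $I_j\subset(\alpha_*,\alpha_0)$ must contain a parameter. By (22), the numbers $l_j=\log\sigma_j^{-2}$ satisfy

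$$l_{j+1}=2\nu\,l_j+\log(j+3)+6\log\log(j+3)+4\log(8/\epsilon).$$

For $\nu=1/2$ this gives $l_j=(1+o(1))\,j\log j$. For $\nu>1/2$ it gives $l_j=O((2\nu)^j)$. Counting the indices with $l_{j+1}\le\log(1/\alpha_*)$ proves both bounds. □

Theorems 2.7, 2.8 and 3.4 thus determine the worst case number of outer steps, up to a factor $1+o(1)$ for $\nu=1/2$ and up to an additive constant for $1/2<\nu\le1$. Neither the geometric schedule nor the restriction to a region of convexity is optimal, but the outer iteration cannot be replaced by a bounded number of minimizations.

These results count outer steps, not gradient evaluations. The lower bounds concern nonincreasing parameters and the step sizes (21), and they use equations with more than one solution. We have not determined the best constant in front of $\kappa^4$, nor the behavior of the optimal ratio as $\kappa\to1$.

## References

[1] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

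[2] H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, 5:523–540, 1989.

[3] E. Heinz. Beiträge zur Störungstheorie der Spektralzerlegung. *Math. Ann.*, 123:415–438, 1951.

[4] M. M. Kokurin. Error estimates for the iteratively regularized gradient method for ill-posed optimization problems in a Hilbert space. arXiv:2608.03603, 2026.

[5] M. Yu. Kokurin. On the convexity of the Tikhonov functional and iteratively regularized methods for solving irregular nonlinear operator equations. *Zh. Vychisl. Mat. Mat. Fiz.*, 50(4):651–664, 2010.

[6] M. Yu. Kokurin. The global search in the Tikhonov scheme. *Izv. Vyssh. Uchebn. Zaved. Mat.*, (12):20–31, 2010.

[7] K. Löwner. Über monotone Matrixfunktionen. *Math. Z.*, 38:177–216, 1934.

[8] A. Neubauer. Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation. *Inverse Problems*, 5:541–557, 1989.

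[9] R. Ramlau. A steepest descent algorithm for the global minimization of Tikhonov–Phillips functional. Berichte aus der Technomathematik, Report 00–19, Universität Bremen, 2000.

[10] R. Ramlau. TIGRA – an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Problems*, 19:433–465, 2003.

[11] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 56(3), Article 18, 2009.

[12] W. Wang, S. W. Anzengruber, R. Ramlau, and B. Han. A global minimization algorithm for Tikhonov functionals with sparsity constraints. arXiv:1401.0435, 2014.
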